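# The martingale difference divergence test under dependence: a normal limit up to the long-memory boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rolla (2023) tests the martingale difference hypothesis with a kernel-weighted sum of sample martingale difference divergences, and states a normal limit for independent data. We obtain the limit under the martingale null itself. Conditional heteroskedasticity may be of unknown form and may have long memory, and the bandwidth may be any sequence with $p\to\infty$ and $p/n\to0$. We need four moments (two under independence) and a projective dependence coefficient of order $j^{-\beta}$ with $\beta>1/4$. Counterexamples show that neither the four moments nor the exponent $1/4$ can be lowered. The limiting variance involves the squared auto-distance covariances at all lags, and the Fokianos–Pitsillou statistic provides the required correction. We also prove that the wild bootstrap is valid.

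*Keywords*: Conditional mean independence, Distance covariance, Long memory, Martingale difference hypothesis, Wild bootstrap.

## 1 Introduction

A stationary series $\{X_t\}$, with history $\mathcal F_t=\sigma(X_s:s\le t)$, satisfies the martingale difference hypothesis (MDH) if

$$E(X_t\mid\mathcal F_{t-1})=E(X_t)\quad\text{a.s.}\tag{1}$$

Only the conditional mean is restricted. A test of (1) should therefore keep its level when volatility is dependent, and in financial data this dependence can be very persistent.

### Nonlinear dependence

Hong (1999) detects nonlinear dependence by replacing autocovariances with covariances of complex exponentials. Integrating these against the weight of Székely, Rizzo and Bakirov (2007) gives the auto-distance covariance (Zhou, 2012), on which Fokianos and Pitsillou (2017) base a test of serial independence. The counterpart for conditional means is the martingale difference divergence (MDD) of Shao and Zhang (2014). Rolla (2023) sums sample MDDs over a growing number of lags. His Theorem 2 gives a normal limit for i.i.d. data and $p=cn^\lambda$, and so leaves the level of the test open for dependent martingale differences.

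### Testing the Martingale Difference Hypothesis

The closest result under (1) is that of Hong and Lee (2005). They prove a normal limit for a generalized spectral statistic with an integrable weight, which excludes the MDD. They assume an approximation by finitely dependent martingale differences and a restricted range of polynomial bandwidths.

For ordinary autocorrelations, Shao (2011) allows unknown dependence with eight moments and geometric decay. Andriollo (2026) treats a modified cross-correlation statistic under constant conditional second and fourth moments. Escanciano and Velasco (2006), Wang, Zhu and Shao (2022) and Tao, Jiang and Shao (2026) use finitely many lags or fixed summable lag weights, and their limits are not pivotal.

We prove a pivotal limit for Rolla's statistic at every diverging bandwidth $p=o(n)$. The theorem covers stochastic volatility with memory parameter $d<1/4$ and fails for $d>1/4$. This boundary is familiar for sample autocovariances of linear processes (Hannan, 1976), but we know of no earlier result that reaches it for a generalized spectral test. The main new tool is an $L^1$ inequality for the quadrilinear form behind the statistic (Lemma 7).

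Section 2 defines the measures, Section 3 states the results, and Section 4 gives examples and counterexamples. Proofs are in the Technical Appendix.

## 2 Generalized Covariances and Distance Measures

Let $EX_t^2<\infty$, $\sigma^2=\operatorname{Var}X_t$, and let $F$ be the marginal distribution function. We use the Hilbert space form of distance measures (Lyons, 2013). In $H=L^2(\mathbb R)$ put

$$\phi_t=\sqrt2\,\big(1\{X_t\le\cdot\}-F(\cdot)\big).$$

We write $|\cdot|$ for Hilbert norms and $\|\cdot\|_q$ for $L^q$ norms of random elements. Then $E\phi_t=0$, $|\phi_s-\phi_t|^2=2|X_s-X_t|$ and $|\phi_t|^2\le C(1+|X_t|)$. By Plancherel's theorem, the squared MDD and the squared auto-distance covariance are

$$MDD^2(j)=\frac1\pi\int\frac{|\operatorname{Cov}(X_t,e^{ivX_{t-j}})|^2}{v^2}\,dv=|E\,X_t\phi_{t-j}|^2,\qquad V^2(j)=|E\,\phi_t\otimes\phi_{t-j}|^2 .$$

Put $n_j=n-j$. Let $\bar X_j$ and $\bar\phi_j$ be the averages of $X_t$ and $\phi_{t-j}$ over $j<t\le n$. Over the same range, let $A^{(j)}$ and $B^{(j)}$ be the double-centered versions of the matrices $|X_{s-j}-X_{t-j}|$ and $\frac12(X_s-X_t)^2$. Then

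$$A^{(j)}_{st}=-\langle\phi_{s-j}-\bar\phi_j,\phi_{t-j}-\bar\phi_j\rangle,\qquad B^{(j)}_{st}=-(X_s-\bar X_j)(X_t-\bar X_j),$$

and $\widehat{MDD}{}^2(j)=n_j^{-2}\sum_{s,t}A^{(j)}_{st}B^{(j)}_{st}$. Likewise, $\hat V^2(j)$ is the squared norm of the sample covariance of $\phi_t$ and $\phi_{t-j}$, and $\hat\sigma^2$ is the sample variance.

We measure dependence by

$$\theta(j)=\|E(\phi_j\mid\mathcal F_0)\|_4=\Big\{E\Big(2\int\big[P(X_j\le u\mid\mathcal F_0)-F(u)\big]^2du\Big)^2\Big\}^{1/4}.$$

This coefficient involves the forecast distribution of only one future observation.

## 3 Testing the Martingale Difference Hypothesis

With $w_j=k^2(j/p)$, the statistics of Rolla and of Fokianos and Pitsillou are

$$M_n=\sum_{j=1}^{n-1}n_jw_j\widehat{MDD}{}^2(j),\qquad T_n=\sum_{j=1}^{n-1}n_jw_j\hat V^2(j).$$

We work under the following assumptions.

1. $\{X_t\}$ is strictly stationary and non-constant, $EX_t^2<\infty$, and $\bigcap_t\mathcal F_t$ is trivial. Moreover $\theta(j)=O(j^{-\beta})$ for some $\beta>1/4$.
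2. Either (a) $EX_t^4<\infty$, or (b) the $X_t$ are independent.
3. The kernel $k:\mathbb R\to[-1,1]$ is symmetric, has finitely many discontinuities, and is continuous at $0$ with $k(0)=1$. It satisfies $|k(z)|\le C|z|^{-b}$ for some $b>1/2$.
4. $p\to\infty$ and $p/n\to0$.

Assumption 3 is Rolla's kernel condition. Put $\kappa=\int_0^\infty k^4$. Then $\sum_jw_j=O(p)$ and $p^{-1}\sum_{j<n}w_j^2\to\kappa>0$.

**Proposition 1.** *Under Assumptions 1, 3 and 4, $\mathcal V=\sum_{j\in\mathbb Z}V^2(j)$ is finite and positive, and*

$$\hat{\mathcal V}=\hat V^2(0)+2T_n/n\xrightarrow{P}\mathcal V .$$

We center $M_n$ by its diagonal terms, as Hong and Lee (2005) do for their statistic, and scale it with $\hat{\mathcal V}$:

$$\hat C=\sum_{j=1}^{n-1}\frac{w_j}{n_j}\sum_{t>j}A^{(j)}_{tt}B^{(j)}_{tt},\qquad\hat D=2\hat\sigma^4\,\hat{\mathcal V}\sum_{j=1}^{n-1}w_j^2,\qquad Z_n=\frac{M_n-\hat C}{\hat D^{1/2}} .$$

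**Theorem 2.** *Under (1) and Assumptions 1–4,*

$$p^{-1/2}(M_n-\hat C)\xrightarrow{d}N(0,2\sigma^4\kappa\mathcal V)\qquad\text{and}\qquad Z_n\xrightarrow{d}N(0,1).$$

Case 2(b) contains every process and bandwidth of Rolla's Theorem 2, with $\hat C$ in place of his centering. His scale $\hat D_0$ has $\hat V^2(0)$ where ours has $\hat{\mathcal V}$. Hence

$$\frac{M_n-\hat C}{\hat D_0^{1/2}}\xrightarrow{d}N\Big(0,\ 1+2\sum_{j\ge1}\frac{V^2(j)}{V^2(0)}\Big).$$

With that scale the test asymptotically over-rejects at the usual levels, unless the series is pairwise independent. The correction needs no additional tuning parameter.

### Bootstrap Procedure

Let $W_t$ be i.i.d. multipliers, independent of the data. They may be symmetric signs. When $EX_t^4<\infty$, they may have any law with mean $0$, variance $1$ and finite fourth moment, such as the standard normal law used by Rolla. The same $W_t$ is attached to the response $X_t$ at every lag:

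$$M_n^*=\sum_{j=1}^{n-1}\frac{w_j}{n_j}\sum_{s,t>j}W_sW_tA^{(j)}_{st}B^{(j)}_{st}.$$

Let $P^*$ denote probability given the data, and let $\pi_n=P^*(M_n^*\ge M_n)$.

**Theorem 3.** *Let Assumptions 3 and 4 hold.*

*(i) Under (1) and Assumptions 1 and 2,*

$$\sup_z\big|P^*\big(\hat D^{-1/2}(M_n^*-\hat C)\le z\big)-\Phi(z)\big|\xrightarrow{P}0,$$

*and $\pi_n$ is asymptotically uniform on $[0,1]$.*

*(ii) If $\{X_t\}$ is stationary and ergodic, $E|X_t|^3<\infty$, and $MDD(j)>0$ for some $j\ge1$, then $Z_n\to\infty$ and $\pi_n\to0$ in probability.*

## 4 Examples and Counterexamples

**Proposition 4.** *A non-constant stationary series with finite variance satisfies Assumption 1 in each of the following cases.*

*(i) It is strongly mixing with $\alpha(j)=O(j^{-a})$, and $E|X_t|^r<\infty$, where $r>2$ and $a>r/(r-2)$.*

*(ii) $X_t=g(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d. $\varepsilon_t$, and $\|X_j-X_j^\circ\|_2=O(j^{-a})$ for some $a>1/2$. Here $X_j^\circ$ is obtained by resampling all $\varepsilon_s$ with $s\le0$.*

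*(iii) $X_t=g(\varepsilon_t,G_t)$, where $G_t=\sum_{i\ge0}a_i\eta_{t-i}$, $a_i=O(i^{d-1})$ and $d<1/4$. Here $\{\varepsilon_t\}$ and $\{\eta_t\}$ are independent i.i.d. sequences and $\eta_t\sim N(0,1)$.*

Case (ii) includes GARCH(1,1), and case (iii) includes long-memory stochastic volatility. All five null designs in Rolla's simulations have four moments and are covered. Only the first of them is i.i.d.

**Theorem 5.** *Let $k$ be the Bartlett kernel.*

*(i) For every $\beta\in(0,1/4)$ there is a bounded stationary martingale difference sequence, with trivial remote past and $\theta(j)=O(j^{-\beta})$, for which $Z_n$ does not converge to $N(0,1)$ along some bandwidth sequence satisfying Assumption 4.*

*(ii) For every $r<4$ there is a stationary 1-dependent martingale difference sequence with $E|X_t|^r<\infty$ for which $Z_n$ is not tight when $p=n^\lambda$ and $\lambda<1$ is close enough to $1$.*

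## Conclusions

With the diagonal centering and the corrected scale, the MDD test is valid under the martingale null for all diverging bandwidths $p=o(n)$. Both exponents in the assumptions are optimal.

The proofs of Proposition 1 and Theorems 2 and 3 use the form of $\phi_t$ only through $\theta$, $V^2(0)>0$ and the bound $|\phi_t|^2\le C(1+|X_t|)$. They therefore also apply to Hong's symmetric integrable weights, with $\phi_t$ the centered function $v\mapsto e^{ivX_t}$. We have not settled the boundary case $\beta=1/4$, the validity of the bootstrap for $\beta<1/4$, or the effect of estimated residuals.

## Technical Appendix

The statistics are invariant under shifts, so we assume $EX_t=0$. We add two independent multiplier sequences $W,W'$ to the filtration. This preserves (1), $\theta$, and the triviality of the remote past, which implies ergodicity. Write $E_t=E(\cdot\mid\mathcal F_t)$ and fix $\gamma\in(1/4,\beta)$.

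A *response* is a real martingale difference sequence $x$, and we put $\|x\|=\sup_t\|x_t\|_4$. A *feature* is an adapted Hilbert-valued sequence $f$ with

$$[f]=\sup_t\sup_{i\ge0}(1+i)^\gamma\|E_{t-i}f_t\|_4<\infty .$$

Assumption 1 gives $[\phi]<\infty$. In the *independent case*, the vector of all variables dated $t$ is independent of $\mathcal F_{t-1}$, and we put $\|x\|=\sup_t\|x_t\|_2$ instead.

We recall two martingale inequalities.

**(B1)** For real martingale differences, $E|\sum d_i|\le CE(\sum d_i^2)^{1/2}$ (Davis, 1970).

**(B2)** Let $d_i$ be martingale differences in $\mathbb B=L^4(\mu;\mathbb H)$, where $\mu$ is $\sigma$-finite and $\mathbb H$ is a Hilbert space. For $1<q<\infty$,

$$\Big\|\max_l\Big|\sum_{i\le l}d_i\Big|_{\mathbb B}\Big\|_q\le C_q\Big\|\,\Big|\Big(\sum_i|d_i|_{\mathbb H}^2\Big)^{1/2}\Big|_{L^4(\mu)}\Big\|_q\le C_q\Big\|\Big(\sum_i|d_i|_{\mathbb B}^2\Big)^{1/2}\Big\|_q .$$

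This is the UMD property of $\mathbb B$ combined with the Kahane–Khintchine and Doob inequalities (Hytönen et al., 2016, Chapters 3–4). By splitting into residue classes, it also holds, with a constant depending on $K$, when each $d_i$ has conditional mean zero given the past $K$ steps earlier.

For finitely supported Hilbert-valued sequences, define

$$|a|_\wedge^4=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_ja_je^{ij\omega}\Big|^4d\omega,\qquad(f*a)_t=\sum_u\langle f_u,a_{t-u}\rangle .$$

The norm $|\cdot|_\wedge$ is invariant under shifts and reflection, and (B2) applies to it. We have

$$|f*a|_{\ell^4}\le|f|_{\ell^2}|a|_\wedge,\qquad|a|_\wedge\le(\#\operatorname{supp}a)^{1/2}|a|_{\ell^4}.\tag{A.1}$$

The first bound follows from the Hausdorff–Young and Hölder inequalities. The second follows from $|a|_\wedge^4\le|a|_{\ell^1}^2|a|_{\ell^2}^2$.

We decompose features by memory length, in the spirit of McLeish (1975) and Peligrad and Utev (2005). Given $m\ge1$, let $L$ run over the powers of two up to $m$, and put

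$$f_u^L=E_{u-\lfloor L/2\rfloor}f_u-1\{L\le m/2\}\,E_{u-L}f_u .$$

Then

$$f=\sum_Lf^L,\qquad\|f^L_u\|_4\le C[f]L^{-\gamma},\qquad E_{u-L}f^L_u=0\ \text{ if }L\le m/2.\tag{A.2}$$

At scale $L$ we use the blocks $I_U=(UL,(U+1)L]$ and the intervals $\tilde I_U=((U-1)L,(U+1)L)$. For $L\le m/2$ and $u\in I_U$ we have $E_{(U-1)L}f^L_u=0$, so (B2) applies to sums over $U$ with $K=2$. For $L>m/2$, each scalar or Hilbert-valued sum over $U$ below has a bounded number of nonzero terms, and the square-function bound holds pointwise by Cauchy–Schwarz.

### Proofs

**Lemma 6.** *If the constants $|c_u|\le1$ vanish outside an interval of $m$ integers, then*

$$\big\||cf|_\wedge\big\|_4\le C[f]m^{1/2},\qquad\Big\|\sum c_uf_u\Big\|_4\le C[f]m^{3/4}.$$

*Proof.* Let $[f]=1$. At scale $L$ there are $O(m/L)$ blocks. By (A.1) and (A.2), one block contributes at most $CL^{3/4-\gamma}$ to the first quantity and $CL^{1-\gamma}$ to the second. By (B2), scale $L$ contributes at most $Cm^{1/2}L^{1/4-\gamma}$ and $Cm^{1/2}L^{1/2-\gamma}\le Cm^{3/4}L^{1/4-\gamma}$ respectively. Sum over $L$. ∎

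**Lemma 7.** *Let $1\le m\le N$, and let the constants $|c_j|\le1$ vanish outside $[1,m]$. Let the responses $x,y$ and the features $f,g$ vanish outside $[1,N]$. Put $h_t=\sum_{s<t}\sum_jc_jy_s\langle f_{t-j},g_{s-j}\rangle$. In both the general and the independent case,*

$$E\Big|\sum_tx_th_t\Big|\le CN\sqrt m\,\|x\|\,\|y\|\,[f]\,[g].$$

*Proof.* Normalize the four norms to $1$. Since $h_t$ is predictable, by (B1) it suffices to bound $E(\sum x_t^2h_t^2)^{1/2}$.

*The independent case.* Write $h_t=h_t'+h_t''$, where $h_t''$ collects the terms with $s=t-j$. Each term of $h'_t$ involves three distinct times. It is uncorrelated with every other term except the one with $s$ and $t-j$ exchanged. Hence $Eh_t'^2\le2Nm$, and $h'$ contributes at most $CN\sqrt m$.

In $h_t''=\sum_jc_j\langle y_{t-j}f_{t-j},g_{t-2j}\rangle$ we have $\|y_uf_u\|_{4/3}\le1$. Splitting $y_uf_u$ into its mean and a centered part gives two martingale sums, so $\|h''_t\|_{4/3}\le Cm^{3/4}$. Thus $h''$ contributes at most

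$$\Big(\sum_tE|x_th_t''|^{4/3}\Big)^{3/4}\le C(Nm)^{3/4}\le CN\sqrt m .$$

*The general case.* Hölder's inequality gives $E(\sum x_t^2h_t^2)^{1/2}\le N^{1/4}\||h|_{\ell^4[1,N]}\|_{4/3}$. Replace $f$ by $f^L$, rescaled so that $\|f_u\|_4\le1$. Since $\sum_LL^{1/4-\gamma}\log(4L)<\infty$, it suffices to prove

$$\big\||h|_{\ell^4[1,N]}\big\|_{4/3}\le CN^{3/4}m^{1/2}L^{1/4}\log(4L).\tag{A.3}$$

Put

$$\varphi_U=|f1_{I_U}|_{\ell^2},\qquad\psi_V=|g1_{\tilde I_V}|_\wedge,\qquad Y_D(j)=c_j\sum_{s\in D}y_sg_{s-j}.$$

Then $\|\varphi_U\|_4+\|\psi_V\|_4\le CL^{1/2}$, by Lemma 6 for the second term. By (A.1), for any sequence $a$,

$$|(f1_{I_U})*a|_{\ell^4(I_T)}\le\varphi_U\,|a1_{\tilde I_{T-U}}|_\wedge .\tag{A.4}$$

Let $t-j\in I_U$ and $s\in I_S$. We split $h$ into three parts according to the position of $S$ relative to $U$, and write $h$ for the part under study.

*Step 1: $S\le U-2$.* Here $h=\sum_Ud_U$, with $d_U=(f1_{I_U})*Y_{[1,(U-1)L]}$. Let $z_i=\max_\tau|Y_{[1,\tau]}1_{\tilde I_i}|_\wedge$. By (B2) in $s$, Hölder's inequality and Lemma 6, $\|z_i\|_2^2\le CNL$. Only $O(m/L)$ of the $z_i$ are nonzero. Minkowski's inequality, (A.4) and Young's inequality give

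$$\sum_t\Big(\sum_Ud_U(t)^2\Big)^2\le\sum_T\Big(\sum_U\varphi_U^2z_{T-U}^2\Big)^2\le\Big(\sum_U\varphi_U^4\Big)\Big(\sum_iz_i^2\Big)^2 .$$

By (B2) in $U$, the left side of (A.3) is at most

$$C\Big\|\Big(\sum\varphi_U^4\Big)^{1/4}\Big\|_4\Big\|\Big(\sum z_i^2\Big)^{1/2}\Big\|_2\le C(NL)^{1/4}(Nm)^{1/2},$$

as required.

For the other two parts, cover $[1,N]$ by $O(N/m)$ intervals $\Lambda$ of length $m$. Since $|h|_{\ell^4}^{4/3}\le\sum_\Lambda|h|^{4/3}_{\ell^4(\Lambda)}$, it suffices to show

$$\big\||h|_{\ell^4(\Lambda)}\big\|_{4/3}\le Cm^{5/4}L^{1/4}\log(4L).\tag{A.5}$$

For $t\in\Lambda$, all times that occur lie in one interval of length $O(m)$. Sums over blocks below are restricted to the corresponding $O(m/L)$ blocks.

*Step 2: $S\in\{U-1,U\}$.* For an interval $D$, put $\zeta_D=(\sum_i|Y_D1_{\tilde I_i}|_\wedge^4)^{1/4}$. This is a norm of the type allowed in (B2), so Hölder's inequality and Lemma 6 give

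$$\|\zeta_D\|_2^2\le C\,\#D\,\big((m/L)L^2\big)^{1/2}=C\,\#D\,(mL)^{1/2}.$$

By (A.4), $|(f1_{I_U})*Y_D|_{\ell^4}\le\varphi_U\zeta_D$.

We handle the constraint $s<t$ by the Rademacher–Menshov device. The set $\{s\in I_{U-1}\cup I_U:s<t\}$ is a disjoint union of dyadic subintervals of $I_{U-1}\cup I_U$, at most one of each length $l$. Hence the contribution of $U$ has $\ell^4$ norm at most

$$\varphi_U\sum_l\Big(\sum_{D:\,\#D=l}\zeta_D^2\Big)^{1/2},$$

where $D$ runs over these dyadic subintervals. The $L^{4/3}$ norm of this bound is at most $CL(mL)^{1/4}\log(4L)$. Summing over the $O(m/L)$ values of $U$ gives (A.5).

*Step 3: $S>U$.* Here $h_t=\sum_{s<t}y_s\rho_{t,s}$, where

$$\rho_{t,s}=\sum_{U<S}\rho_{t,s,U},\qquad\rho_{t,s,U}=\sum_{u\in I_U}c_{t-u}\langle f_u,g_{u-(t-s)}\rangle .$$

The coefficient $\rho_{t,s}$ is $\mathcal F_{s-1}$-measurable. By (B2) in $s$, we must bound the $L^{4/3}$ norm of

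$$\Xi=\Big\{\sum_{t\in\Lambda}\Big(\sum_{s<t}y_s^2\rho_{t,s}^2\Big)^2\Big\}^{1/4}.$$

For fixed $t$ and $U$, the coefficient $\rho_{t,s,U}$ is a convolution in the variable $t-s$. So (A.1) gives

$$\sum_{s:\,t-s\in I_i}\rho_{t,s,U}^4\le\varphi_U^4\psi_{U-i}^4.\tag{A.6}$$

First take the pairs with $t-s>2L$. For these, $g_{u-(t-s)}$ is $\mathcal F_{(U-1)L}$-measurable, so (B2) in $U$ applies in the space $\ell^4$ indexed by $(t,s)$. By (A.6) and the Minkowski and Young inequalities,

$$\sum_{t,s}\Big(\sum_U\rho_{t,s,U}^2\Big)^2\le m\Big(\sum_U\varphi_U^2\Big)^2\sum_V\psi_V^4 .$$

Hence $\||\rho|_{\ell^4}\|_2\le Cm^{1/4}m^{1/2}(mL)^{1/4}=CmL^{1/4}$. By Cauchy–Schwarz, these pairs contribute at most $(\sum_sy_s^4)^{1/4}|\rho|_{\ell^4}$ to $\Xi$. The $L^{4/3}$ norm of this product is at most $Cm^{5/4}L^{1/4}$.

Now take the pairs with $t-s\le2L$. For every $t$, (A.6) gives

$$\Big(\sum_s\rho_{t,s}^4\Big)^{1/4}\le\Theta:=\sum_U\varphi_U(\psi_U+\psi_{U-1}),\qquad\|\Theta\|_2\le Cm .$$

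Each $s$ is paired with at most $2L$ values of $t$. So these pairs contribute at most $(2L\sum_sy_s^4)^{1/4}\Theta$, whose $L^{4/3}$ norm is again at most $Cm^{5/4}L^{1/4}$. This proves (A.5). ∎

To treat all lags, define

$$Q(x,y,f,g;c)=2\sum_{j=1}^{n-1}\frac{c_j}{n_j}\sum_{j<s<t\le n}x_ty_s\langle f_{t-j},g_{s-j}\rangle,\qquad Q(x)=Q(x,x,\phi,\phi;w).$$

Fix $A\ge1$ and let $m_0=\lfloor Ap\rfloor$, which is below $n/2$ for large $n$. Partition the lags into the nonempty intervals among the following:

- $J_0=[1,m_0]$, with $m_J=m_0$ and $N_J=n$;
- $J=(2^{i-1}m_0,2^im_0]\cap[1,n/2]$ for $i\ge1$, with $m_J=2^im_0$ and $N_J=n$;
- $J=\{j>n/2:2^i\le n_j<2^{i+1}\}$ for $i\ge0$, with $m_J=N_J=2^{i+1}$.

In every case $\#J\le m_J\le N_J\le n$, and $N_J/2\le n_j\le N_J$ on $J$. The maximum $w_J=\max_Jw_j$ is at most $C(2^iA)^{-2b}$ for the second type and $C(p/n)^{2b}$ for the third. Therefore

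$$\sum_{J\ne J_0}w_J\sqrt{m_J}\le C\sqrt p\,\big\{A^{1/2-2b}+(p/n)^{2b-1/2}\big\}.\tag{A.7}$$

**Lemma 8.** *We have*

$$E|Q(x,y,f,g;c)|\le C\|x\|\,\|y\|\,[f]\,[g]\sum_J\sqrt{m_J}\,\max_{j\in J}|c_j| .$$

*For $c=w$, the right side is at most $C\sqrt p\,\|x\|\,\|y\|\,[f]\,[g]$.*

*Proof.* For the first two types of interval, apply Lemma 7 with $N=n$, after setting all sequences to zero outside $[1,n]$.

For the third type, only features dated in $[1,N_J]$ and responses dated in $(n-N_J,n]$ occur. Set the others to zero, and delete any times lying between these two intervals from the filtration. This preserves the martingale difference property and does not increase the norms. Lemma 7 then applies with $m=N\le2N_J$.

The last claim follows from (A.7) with $A=1$. ∎

**Lemma 9.** *Under (1) and Assumptions 1–4,*

$$M_n-\hat C=Q(X)+o_P(\sqrt p),\qquad M_n^*-\hat C=Q(WX)+o_P(\sqrt p).$$

*The first relation also holds if Assumption 2 is replaced by 1-dependence and $E|X_t|^3<\infty$.*

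*Proof.* Treat $M_n$ as the case $W\equiv1$, and take $A=1$. Fix an interval $J$ and write $m=m_J$ and $N=N_J$. We show that its contribution $R_J$ to the remainder satisfies

$$E|R_J|^{1/3}\le C\big(w_Jm^{3/4}N^{-1/4}\big)^{1/3}.\tag{A.8}$$

By the bounds on $w_J$, the right sides form geometric series with total $o(p^{1/6})$. So (A.8) proves the lemma.

With all sums over $j<t\le n$, put

$$P_j=\frac{\sum W_tX_t\phi_{t-j}}{\sqrt{n_j}},\quad P_j'=\frac{\sum X_t^2\phi_{t-j}}{n_j},\quad\xi_j=\frac{\sum W_tX_t}{\sqrt{n_j}},\quad\xi'_j=\frac{\sum W_t(\phi_{t-j}-\bar\phi_j)}{\sqrt{n_j}} .$$

In all the cases considered, $\sup_jEX_t^2|\phi_{t-j}|^2<\infty$. Hence

$$\Upsilon_j=|P_j|^2+\xi_j^2+|\xi_j'|^2+n_j^{-1}\sum(1+X_t^2)(1+|\phi_{t-j}|^2)$$

has bounded expectation.

Let $\delta=\max_{j\in J}(|\bar X_j|+|\bar\phi_j|^2)$. Lemma 6 and dyadic chaining give

$$\Big\|\max_{l\le N}\Big|\sum_{u\le l}\phi_u\Big|\Big\|_4\le C\sum_{2^i\le N}(N/2^i)^{1/4}2^{3i/4}\le CN^{3/4}.$$

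Together with Doob's inequality, this yields $\|\delta\|_2\le CN^{-1/2}$.

The lag-$j$ term of $M_n^*$ is $w_j|P_j-\xi_j\bar\phi_j-\bar X_j\xi_j'|^2$. Expanding it and the corresponding term of $\hat C$ gives $R_J=\sum_{j\in J}w_jr_j$, where

$$r_j=\frac1{n_j}\sum(W_t^2-1)X_t^2|\phi_{t-j}|^2-2\langle P_j,\xi_j\bar\phi_j\rangle+2\langle P_j',\bar\phi_j\rangle+O\big((\delta+\delta^3)\Upsilon_j\big).$$

By Hölder's inequality, the last term satisfies (A.8) with the smaller quantity $mN^{-1/2}$ in place of $m^{3/4}N^{-1/4}$.

Under independence or 1-dependence, (B2) gives $\|\max_J|\bar\phi_j|\|_2\le CN^{-1/2}$. The two middle terms are then bounded in the same way, and the first term is absent when $W_t^2=1$. It remains to treat the first three terms under Assumption 2(a).

For an interval $D\subset J$, Lemma 6 gives

$$\Big\|\sum_{j\in D}w_jP_j\Big\|_2+\Big\|\sum_{j\in D}w_jP_j'\Big\|_{4/3}\le Cw_J(\#D)^{3/4}.$$

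Let $b_j$ denote either $\xi_j\bar\phi_j$, measured in $L^2$, or $\bar\phi_j$, measured in $L^4$. By Lemma 6 and (B2),

$$\|b_j\|\le CN^{-1/4},\qquad\|b_j-b_{j'}\|\le CN^{-1/4}(|j-j'|/N)^{1/2}.$$

Partition $J$ into nested intervals of dyadic lengths $l$. Write $b_j$ as $b_{\min J}$ plus the differences between its values at the left endpoints of the successive intervals containing $j$. Each difference is constant on an interval of length $l$. Hence each middle term, summed over $J$, has $L^1$ norm at most

$$Cw_JN^{-1/4}\Big\{m^{3/4}+\sum_l\frac ml\,l^{3/4}\Big(\frac lN\Big)^{1/2}\Big\}\le Cw_Jm^{3/4}N^{-1/4}.$$

Finally, the first term sums to $\sum_t(W_t^2-1)X_t^2\Delta_t$ over at most $N$ values of $t$. Here $\Delta_t$ depends only on the data, and

$$0\le\Delta_t\le Cw_JN^{-1}m^{3/4}\Big(\sum_{u\le N}|\phi_u|^8\Big)^{1/4}.$$

Its conditional standard deviation given the data is at most $C(\sum X_t^4)^{1/2}\max_t\Delta_t$. Since $E|\phi_u|^8<\infty$, this has mean at most $Cw_Jm^{3/4}N^{-1/4}$. ∎

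Call a stationary feature $f$ *simple* if it is bounded and finite-dimensional, and $E_{t-K}f_t=0$ for some $K$. For a stationary feature, put $\mathcal V(f)=\sum_{i\in\mathbb Z}|Ef_0\otimes f_{-i}|^2$.

**Lemma 10.** *Let $x,y$ be bounded stationary responses and let $f$ be simple. Put $m=\lfloor Ap\rfloor$ and*

$$Y^x_\tau(j)=\sum_{j<s\le\tau}x_sf_{s-j},\qquad h^x_t=\sum_{j\le m}w_j\langle f_{t-j},Y^x_{t-1}(j)\rangle .$$

*Then $\max_{t\le n}\|h_t^x\|_4=O(\sqrt{np})$, and, in $L^1$,*

$$\frac1{n^2p}\sum_{t\le n}x_ty_th_t^xh_t^y\to\frac12(Ex_0y_0)^2\,\mathcal V(f)\int_0^Ak^4 .$$

*Proof.* Let $m'=\lfloor\sqrt m\rfloor$. We use the following averaging principle. Suppose $z_t$ is bounded, stationary and adapted, and $b_t$ is $\mathcal F_{t-m'}$-measurable with $\|b_t\|_2\le1$. Then, uniformly over such $b$ and over intervals $I$ of length at most $n$,

$$\Big\|\sum_{t\in I}(z_t-Ez_0)b_t\Big\|_1=o(n).\tag{A.9}$$

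To see this, fix $i$. By (B2), the part involving $z_t-E_{t-i}z_t$ is $O(\sqrt n)$. The rest is at most $n\|E_0z_i-Ez_0\|_2$, and this norm tends to zero as $i\to\infty$ because the remote past is trivial.

Define

$$\tilde h_t^x=\sum_{m'<j\le m}w_j\langle f_{t-j},Y^x_{t-2m}(j)\rangle .$$

By (B2), $\|Y^x_\tau(j)\|_4\le C\sqrt n$ and $\|\tilde h^x_t\|_4\le C\sqrt{nm}$. In $h^x_t-\tilde h^x_t$, the terms with $j\le m'$ and $s\le t-2m$ have $L^4$ norm $O(\sqrt{nm'})$. The terms with $s>t-2m$ form three groups, each of $L^4$ norm $O(m)$:

- For $s\le t-j-K$, apply (B2) in $j$ and then in $s$.
- For $t-j-K<s\le t-j$, there are at most $Km$ bounded terms.
- For $s>t-j$, apply (B2) in $s$. There are at most $m$ coefficients. They are $O(m)$ when $t-s<K$, and $O(\sqrt m)$ in $L^4$ otherwise, by (B2) in $j$.

Thus $\|h_t^x-\tilde h_t^x\|_4=o(\sqrt{nm})$ uniformly in $t$. This proves the first claim and lets us replace $h$ by $\tilde h$. By (A.9), we may then replace $x_ty_t$ by $Ex_0y_0$.

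Expand $\sum_t\tilde h_t^x\tilde h_t^y$ over pairs of lags $(j,l)$. For fixed $j$, the terms with $l\ge j+K$ have the form

$$w_j\sum_t\langle f_{t-j},Y^x_{t-2m}(j)\rangle R_t ,$$

where $R_t$ is $\mathcal F_{t-j-K}$-measurable and $\|R_t\|_4\le C\sqrt{nm}$. By (B2), this sum is $O(n^{3/2}m^{1/2})$ in $L^2$. Summing over $j$ gives $O((nm)^{3/2})=o(n^2m)$. The case $j\ge l+K$ is symmetric.

Now let $l=j+i$ with $|i|<K$, and put $\Gamma_i=Ef_0\otimes f_{-i}$. By (A.9), we may replace $f_{t-j}\otimes f_{t-l}$ by $\Gamma_i$, at a total cost of $o(n^2m)$. It remains to evaluate

$$\sum_jw_jw_{j+i}\,Y^x_\tau(j)\otimes Y^y_\tau(j+i),\qquad\tau=t-2m .$$

The terms with two different response times are $O(n\sqrt m)$ in $L^1$. This follows from Lemma 7, applied coordinatewise to $f$ and its lag by $|i|$.

The remaining terms are $\sum_jw_jw_{j+i}\sum_sx_sy_s\,f_{s-j}\otimes f_{s-j-i}$. Apply (A.9) first to $x_sy_s$ and then to the tensor product. Uniformly in $0\le\tau\le n$, these terms equal

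$$\tau p\,(Ex_0y_0)\,\Gamma_i\int_0^Ak^4+o(nm)\quad\text{in }L^1 .$$

Take the inner product with $\Gamma_i$ and sum over $i$ and $t$. Since $\sum_t(t-2m)_+\sim n^2/2$ and $\Gamma_i=0$ for $|i|\ge K$, the claim follows. ∎

**Proof of Proposition 1.** We first approximate $\phi$ by simple features. Choose a finitely valued function $\phi'_t$ of $X_t$ with $\|\phi_t-\phi_t'\|_4\le\eta$, and set $f_t=\phi'_t-E_{t-K}\phi'_t$. The norm $\|E_{t-i}(\phi_t-f_t)\|_4$ equals $\theta(i)$ for $i\ge K$, and is at most $2\eta+\theta(K)$ for $i<K$. Hence

$$[\phi-f]\le CK^{\gamma-\beta}+2K^\gamma\eta,\tag{A.10}$$

which can be made arbitrarily small.

For features $f,g$, let

$$\Psi_n^2(f,g)=\sum_{j=1}^{n-1}\frac{w_j}{n\,n_j}\Big|\sum_{t=j+1}^nf_t\otimes g_{t-j}\Big|^2 .$$

Consider the lags with $2^i\le n_j<2^{i+1}$. They involve only the last $2^{i+1}$ values of $f$ and the first $2^{i+1}$ values of $g$. By Parseval's identity, the sum of their squared norms is at most the product of the squared $|\cdot|_\wedge$ norms of these two segments. By Lemma 6, they contribute at most $C[f]^2[g]^22^i/n$ in mean. Thus

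$$E\Psi_n^2(f,g)\le C[f]^2[g]^2.\tag{A.11}$$

For stationary features, keep finitely many lags, apply Jensen's inequality and let $n\to\infty$. This gives $\sum_{j\ge1}|Ef_j\otimes g_0|^2\le C[f]^2[g]^2$. By bilinearity, $\mathcal V(\cdot)$ is finite and continuous in $[\cdot]$. Also $\mathcal V=\mathcal V(\phi)\ge V^2(0)>0$.

If $f$ is simple, the lags $j\ge K$ contribute $O(p/n)$ to $E\Psi_n^2(f,f)$ by (B2), and the other lags converge by the ergodic theorem. Together with (A.10) and (A.11), this gives $\Psi_n^2(\phi,\phi)\to\sum_{j\ge1}V^2(j)$ in probability.

By Lemma 6, the sample means in $\hat V^2(j)$ have fourth moments $O(1/n_j)$. Hence

$$E\big|(T_n/n)^{1/2}-\Psi_n(\phi,\phi)\big|^2\le Cn^{-1}\sum w_j\to0 .$$

Finally, $\hat V^2(0)\to V^2(0)$ by the ergodic theorem. ∎

**Proof of Theorem 2.** By Lemma 9 and Proposition 1, it suffices to show that $p^{-1/2}Q(X)\to N(0,2\sigma^4\kappa\mathcal V)$. Under Assumption 2(b), we use the norms of the independent case.

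Make three replacements:

- Replace $X_t$ by $x_t=X_t1\{|X_t|\le R\}-E_{t-1}(X_t1\{|X_t|\le R\})$.
- Replace $\phi$ by a simple $f$ as in (A.10).
- Replace $w_j$ by $w_j(n_j/n)1\{j\le Ap\}$.

The first two preserve independence when it holds. By multilinearity, Lemma 8 and (A.7), the resulting change in $p^{-1/2}Q(X)$ has $L^1$ norm at most

$$C\big(\|X-x\|+[\phi-f]+A^{1/2-2b}\big)+o(1).$$

The new statistic is the martingale sum $\sum_td_t$, with $d_t=2x_th_t^x/(n\sqrt p)$. By Lemma 10,

$$\sum_tEd_t^4=O(1/n),\qquad\sum_td_t^2\xrightarrow{P}2(Ex_0^2)^2\,\mathcal V(f)\int_0^Ak^4 .$$

The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives a centered normal limit with this variance. Now let $R,A\to\infty$ and $[\phi-f]\to0$. The approximation error tends to zero and the variance tends to $2\sigma^4\kappa\mathcal V$. ∎

**Proof of Theorem 3.** (i) Repeat the preceding proof for $aQ(WX)+a'Q(W'X)$, with $a,a'$ real. Lemma 10 also evaluates the cross term in the sum of squared increments. That term vanishes as $R\to\infty$, because $E(W_0W_0'X_0^2)=0$. By Lemma 9, two standardized bootstrap replicates therefore converge jointly to independent standard normal variables.

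We conclude by the two-replicate argument (see Bücher and Kojadinovic, 2019). At each $z$, the conditional distribution function has mean tending to $\Phi(z)$ and second moment tending to $\Phi(z)^2$. So it converges in probability, and monotonicity makes the convergence uniform. Thus $\pi_n=1-\Phi(Z_n)+o_P(1)$, and Theorem 2 applies.

(ii) The ergodic theorem gives $M_n/n\ge MDD^2(j)+o_P(1)$. Hölder's inequality gives $E\hat C=O(p)$ and $E\hat V^2(l)\le C$ for all $l$, so $\hat D=O_P(p^2)$. Hence $Z_n\to\infty$. Since $M_n^*\ge0$ has conditional mean $\hat C$, Markov's inequality gives $\pi_n\le\hat C/M_n\to0$. ∎

**Proof of Proposition 4.** The remote past is trivial by mixing in case (i), and by Kolmogorov's zero–one law in the other cases. Conditioning on a larger $\sigma$-field can only increase $\theta$.

(i) Let $\Delta(u)=P(X_j\le u\mid\mathcal F_0)-F(u)$. Then $E\Delta(u)^4\le E|\Delta(u)|\le C\min\{\alpha(j),|u|^{-r}\}$. By Minkowski's inequality,

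$$\theta(j)^2\le2\int(E\Delta(u)^4)^{1/2}du\le C\alpha(j)^{1/2-1/r}.$$

The condition on $a$ makes the resulting exponent of $\theta$ exceed $1/4$.

(ii) Since $X_j^\circ$ is independent of the past, $\theta(j)^4\le4E|X_j-X_j^\circ|^2$.

(iii) Normalize $\operatorname{Var}G_t=1$. Put $\rho_j^2=\sum_{i\ge j}a_i^2$ and $\psi(z)=E(\phi_0\mid G_0=z)$. Given the past innovations, the conditional mean of $\phi_j$ is $\mathcal P_{\rho_j}\psi$ evaluated at a standard normal variable, where $\mathcal P_\rho$ is the Mehler operator.

By Nelson (1973), $\mathcal P_{1/\sqrt3}$ is a contraction from Gaussian $L^2$ to $L^4$. As it is a positive operator, the same holds for $H$-valued functions. Since $\psi$ has mean zero, for large $j$,

$$\theta(j)\le\|\mathcal P_{\sqrt3\rho_j}\psi\|_2\le\sqrt3\,\rho_j\|\psi\|_2=O(j^{d-1/2}).\qquad∎$$

**Proof of Theorem 5.** Let $\varepsilon_t$ be i.i.d. symmetric signs, independent of all other variables introduced below.

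(i) Take $X_t=\varepsilon_t(1+1\{G_t>0\})$, with $G_t$ as in Proposition 4(iii) and $a_i=(i+1)^{-\beta-1/2}$. The preceding proof gives $\theta(j)=O(j^{-\beta})$. We have $E(\phi_t\mid G)=e\operatorname{sign}G_t$ for a fixed nonzero $e\in H$. Hence, for $j\ge1$,

$$E\phi_j\otimes\phi_0=\frac2\pi\arcsin\big(\operatorname{corr}(G_0,G_j)\big)\,e\otimes e ,$$

and the scalar factor is positive and of exact order $j^{-2\beta}$.

Fix an integer $p\ge2$. The $\phi_t$ take finitely many values. The martingale central limit theorem and the ergodic theorem give

$$Z_n\xrightarrow{d}D_p^{-1/2}\sum_i\mu_{i,p}(\chi^2_i-1),$$

with independent chi-squared variables on one degree of freedom. Here $D_p\le Cp^{2-4\beta}$ is the limit of $\hat D$, and the $\mu_{i,p}$ are the eigenvalues of the covariance operator of $X_0(\sqrt{w_j}\phi_{-j})_{1\le j<p}$. Since $X_0^2\ge1$,

$$\max_i\mu_{i,p}\ge\frac1{p|e|^2}\operatorname{Var}\Big(\sum_{j<p}\sqrt{w_j}\langle\phi_{-j},e\rangle\Big)\ge cp^{1-2\beta}.$$

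So each limit law has an independent summand $c_p(\chi^2-1)$, with $c_p$ bounded away from zero. Suppose a subsequence of these laws converged to $N(0,1)$ as $p\to\infty$. Then $c_p$ would be bounded along it, and a further subsequence would exhibit a chi-squared component of the normal law. This contradicts Cramér's decomposition theorem.

Now let $p_n\to\infty$ so slowly that Assumption 4 holds and the Lévy distance between the law of $Z_n$ and the limit law for $p=p_n$ tends to zero.

(ii) Fix $a$ with $\max(r,3)<a<4$, and $\lambda$ with $3/2-2/a<\lambda<1$. Let $\nu_i=2^{i!}$. Let $\zeta_t$ be i.i.d., equal to $\nu_i^{1/a}$ with probability $1/\nu_i$ for $i\ge2$, and equal to $1$ otherwise. Put

$$X_t=\varepsilon_t\max(\zeta_t,\zeta_{t-1}).$$

This is a 1-dependent martingale difference sequence with finite moments of every order below $a$. If $F_\zeta$ is the distribution function of $\zeta_t$, then

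$$\varrho=E\langle\phi_0,\phi_1\rangle=\int_0^\infty F_\zeta^3(1-F_\zeta)\,du>0 .$$

By Proposition 1 and Lemma 9, it suffices to show that $p^{-1/2}Q(X)$ is not tight.

Take $n=\nu_i$ and $R=n^{1/a}$. The responses $x'_t=X_t1\{|X_t|<R\}$ and $x''_t=X_t1\{|X_t|=R\}$ satisfy $\|x'\|=n^{o(1)}$ and $\|x''\|\le2Rn^{-1/4}$. With probability tending to one, $X=x'+x''$ throughout the sample. So Lemma 8 gives

$$Q(X)=Q(x'')+O_P\big(n^{o(1)}Rn^{-1/4}\sqrt p\big).\tag{A.12}$$

With probability tending to $1/(2e)$, exactly one $\tau\in[0,n]$ has $\zeta_\tau\ge R$, and it satisfies $\zeta_\tau=R$ and $n/2<\tau<n$. On this event,

$$|Q(x'')|=\frac{2R^2}{n}\Big|\sum_{j<p}w_j\frac n{n_j}\langle\phi_{\tau+1-j},\phi_{\tau-j}\rangle\Big| .$$

The term $j=1$ is $O(R)=o(p)$. For each deterministic $\tau$, the rest of the sum is independent of $\zeta_\tau$ and equals $p(\varrho/3+o_P(1))$ by Chebyshev's inequality. Since $P(\zeta_\tau=R)=1/n$, a union bound transfers this estimate to the random $\tau$.

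Hence $|Q(x'')|\ge cR^2p/n$ with probability bounded away from zero. The ratio of $R^2p/n$ to $Rn^{-1/4}\sqrt p$ is $n^{1/a+\lambda/2-3/4}$, a positive power of $n$. So $Q(x'')$ dominates both the error in (A.12) and $\sqrt p$, and $Z_n$ is not tight. ∎
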